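\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trans}{^{\top}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Wa}{W_{\mathrm{act},t}}
\newcommand{\Ws}{W_{\mathrm{step},t}}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\range}{range}
\setlist{leftmargin=2.4em,itemsep=1pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Adam with Momentum Returns to the Edge of Stability:\\ Convex Quadratics, General Objectives, and a Dimension Barrier}
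\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fong and Yang explain the edge of stability of full-batch Adam through its \emph{active curvature}, whose critical value is $2$. With momentum, they prove that it must return close to $2$ on rank-one quadratics and on two-dimensional diagonal quadratics, and they leave non-quadratic objectives open. We prove a cutoff $2-O(1-\beta_2)$ on every convex quadratic in every dimension. For small learning rates the same holds on their class of smooth nonconvex objectives, unless the iterates stay near a saddle point or a local maximum. On diagonal quadratics in dimension $d$ the gap is of order $d(1-\beta_2)/(1-\beta_1)$, whatever the spectrum. For $d=2$ and the default parameters we raise their cutoff from about $1.90$ to $1.97$. For the curvature along the realized step we obtain bounds from both sides, with the exact upper threshold $2$ on all convex quadratics. Finally, explicit periodic orbits in dimension of order $(1-\beta_1)/(1-\beta_2)$ hold the active curvature at any prescribed value $w\ge7/4$. Thus, on general quadratics, the active curvature has no dimension-free lower cutoff near $2$ and no upper threshold at all.
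\end{abstract}

\section{Introduction}

Run on the full batch, Adam \citep{kingma} tends to settle where its update is only marginally stable. This \emph{edge of stability} (EoS) was documented for gradient descent by \citet{cohen21} and for adaptive methods by \citet{cohen22}.

\citet{fy} trace the effect to feedback through the second moment. The quantity they track is the active curvature $\Wa$, the preconditioned curvature in the gradient direction, scaled so that the edge is at $2$. Without momentum they treat general smooth objectives (their Theorem~3.5). With momentum, their lower bounds on $\limsup_t\Wa$ cover rank-one quadratics (Theorem~3.3) and diagonal quadratics in dimension two (Theorem~3.4). The second cutoff is about $1.903$ at the default parameters, and it stays below $1+2\sqrt{\beta_1}/(1+\beta_1)<2$ for every $\beta_2$. Its proof plays one coordinate against the other. In general there are many modes, and they mix because the preconditioner does not commute with the Hessian. So we ask: \emph{does Adam with momentum still return to the edge when many directions interact?}

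We show that it does, provided that the second moment is slow compared with the momentum, by a factor that depends on the problem. The momentum dissipates energy at every subcritical step. Energy can be restored only when the preconditioner changes, and the long-run amount of change is at most of order $1-\beta_2$ per step and per dimension. With enough dimensions the changes can make up for the dissipation, and the conclusion fails.

Our contributions are the following.
\begin{itemize}
\item \textbf{Quadratics: every dimension and every convex Hessian.} We prove explicit subcritical cutoffs for $\Wa$ that tend to $2$ linearly in $1-\beta_2$ (Theorems~\ref{thm:diag} and~\ref{thm:quad}). For the curvature along the step we also prove the supercritical statement, with threshold exactly $2$, for all $\beta_1^2<\beta_2$.
\item \textbf{General objectives: positive momentum.} Theorem~\ref{thm:general} carries the analysis with momentum beyond quadratics, a problem posed in the conclusion of \citet{fy}.
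\item \textbf{Obstructions: orbits that avoid the edge.} Theorem~\ref{thm:pulse} shows that a cutoff near $2$ cannot hold uniformly over all quadratics. It also shows that the supercritical item of their Theorem~3.4 is false without the diagonal assumption.
\end{itemize}

\section{Setup and directional curvatures}

\paragraph{Adam.}
For $f\in C^2(\R^d)$ and $g_t:=\nabla f(x_t)$, Adam without bias correction is
\begin{equation}\label{eq:adam}
\begin{gathered}
m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)\,g_t\odot g_t,\\
x_{t+1}=x_t-\eta D_t^{-1}m_{t+1},\qquad D_t:=\diag(\sqrt{v_{t+1}}+\eps).
\end{gathered}
\end{equation}
Throughout, $\eta,\eps,\beta_1>0$ and $\beta_1^2<\beta_2<1$. The initial state is arbitrary, with $v_0\ge0$. The \emph{default parameters} are $(\beta_1,\beta_2)=(0.9,0.999)$. We call a trajectory \emph{persistent} if $g_t\not\to0$. We write $|\cdot|$ for Euclidean and operator norms, and $|\cdot|_1$ for the sum of the absolute entries of a vector or matrix.

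\paragraph{Two curvatures.}
Put $c:=(1-\beta_1)/(1+\beta_1)$, $A_t:=c\eta D_t^{-1}$ and $s_t:=x_{t+1}-x_t$. Let $H_t:=\nabla^2f(x_t)$ and $\overline H_t:=2\int_0^1(1-u)\nabla^2f(x_t+us_t)\,du$. The \emph{active curvature} of \citet{fy} and the \emph{step curvature} are
\begin{equation}\label{eq:curv}
\Wa:=\frac{g_t\trans A_tH_tA_tg_t}{g_t\trans A_tg_t},\qquad
\Ws:=\frac{s_t\trans\overline H_ts_t}{s_t\trans A_t^{-1}s_t}.
\end{equation}
At $\beta_1=0$ the step curvature is the quantity $W'_{\mathrm{act},t}$ of their Theorem~3.5, and in their rank-one model it equals $\Wa$. A statement about either ratio concerns trajectories on which that ratio is defined for all large $t$.

\paragraph{The ratio of time scales.}
With $\sigma:=\sqrt{\beta_2}$, define
\begin{equation}
\zeta:=\frac{1-\beta_1}{1-\beta_1/\sigma}\ge1,\qquad
\Theta:=\frac{\log(1/\beta_2)}{\sqrt\sigma\,(\sigma-\beta_1)},\qquad
\tau:=\zeta^2\Theta .
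\end{equation}
As $\beta_2\to1$, both $\Theta$ and $\tau$ are asymptotic to $(1-\beta_2)/(1-\beta_1)$.

\section{A slow second moment brings Adam back to the edge}

We proceed from diagonal quadratics (Section~\ref{sec:diag}) to all convex quadratics (Section~\ref{sec:quad}) and then to general objectives (Section~\ref{sec:general}). A single energy argument underlies the three subcritical results.

\subsection{Diagonal quadratics: a cutoff in every dimension}\label{sec:diag}

The first theorem has the hypotheses of Theorem~3.4(2) of \citet{fy}, without the restriction to $d=2$.

\begin{theorem}[Diagonal quadratics]\label{thm:diag}
Let $f(x)=\frac12x\trans Hx$, where $H=\diag(\lambda_1,\dots,\lambda_d)$ and $c\eta\lambda_i>2\eps$ for every $i$. Every trajectory satisfies
\[
\limsup_{t\to\infty}\Wa\ \ge\ 2-160\,d\,\tau .
\]
At the default parameters, $\limsup_t\Wa$ is at least $1.97$ if $d\le2$, at least $1.9$ if $d\le6$, and at least $1.5$ if $d\le28$.
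\end{theorem}

For fixed $\beta_1$, the cutoff tends to $2$ whenever $d(1-\beta_2)\to0$, uniformly in the spectrum. The constant $160$ is crude. The numerical values come from the sharper condition \eqref{eq:criterion}.

\subsection{Convex quadratics: both sides of the threshold}\label{sec:quad}

For $H\succeq0$, $H\ne0$, let $\lambda_+$ be the least positive eigenvalue, and put
\[
\chi(H):=\max_{Hx\ne0}\frac{x\trans Hx}{|Hx|_1^2},\qquad
\mathcal K:=\chi(H)\bigl(|H|_1+d\eps/\eta\bigr).
\]
The product $\chi(H)|H|_1$ is a condition number. It is at least $1$, because $(u\trans Hx)^2\le|H|_1\,x\trans Hx$ for every sign vector $u$, and it equals $1$ in rank one.

\begin{theorem}[Convex quadratics]\label{thm:quad}
Let $f(x)=\frac12x\trans Hx$, where $H\succeq0$ has rank $r\ge1$, and let $m_0\in\range H$.
\begin{enumerate}
\item \textbf{Supercritical.} Every persistent trajectory has $\liminf_t\Ws\le2$.
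\item \textbf{Subcritical.} Every persistent trajectory satisfies
\[
\limsup_{t\to\infty}\Wa\ge2-96\,\mathcal Kr\tau,\qquad
\limsup_{t\to\infty}\min\{\Wa,\Ws\}\ge2-96\,\mathcal Kr\tau/c^2 .
\]
If $c\eta\lambda_+>2\eps$, these bounds hold for every trajectory.
\end{enumerate}
\end{theorem}

Item~1 is sharp in two respects. The value $2$ is attained by the two-cycle in Proposition~3.1 of \citet{fy}. Persistence is needed because of the convergent supercritical trajectories in their Theorem~3.3.

Theorems~\ref{thm:diag} and~\ref{thm:quad} are proved in Appendix~\ref{app:quad}. The starting point is to eliminate the position and keep the momentum. On a quadratic,
\[
m_{t+2}+\beta_1m_t=(1+\beta_1)(I-HA_t)\,m_{t+1},
\]
which has the same form as for a frozen preconditioner. We attach to this recursion an energy that is affine in $A_t$. It can be indefinite when $HA_t$ has eigenvalues above $2$. The key step is that the single inequality $\Wa\le2-\delta$ makes both the energy and its dissipation positive at the current state, however large those eigenvalues are (Lemma~\ref{lem:coercive}). Changes of $A_t$ are then paid for by a telescoping log-determinant.

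\subsection{General objectives: the edge with positive momentum}\label{sec:general}

We use the three hypotheses of Theorem~3.5 of \citet{fy}:
\begin{enumerate}[label=(\alph*)]
\item $f$ is bounded below and $|\nabla^2f|\le\Lambda$ on $\R^d$;
\item $|\nabla f(x)|\to\infty$ as $|x|\to\infty$;
\item the Hessian is invertible at each stationary point.
\end{enumerate}

\begin{theorem}[General objectives]\label{thm:general}
Let $f\in C^2(\R^d)$ satisfy \textup{(a)--(c)}.
\begin{enumerate}
\item \textbf{Supercritical.} For all $\eta,\eps>0$, every persistent trajectory has
\[
\liminf_{t\to\infty}\Ws\le2+\frac{2\beta_1}{1+\beta_1}\bigl(\beta_2^{-1/4}-1\bigr).
\]
At the default parameters this is less than $2.00024$.
\item \textbf{Subcritical.} There are a constant $C_f$ depending only on $f$, and constants $\eta_0,C>0$ depending only on $(f,\beta_1,\beta_2)$, with the following property. If $\eta\le\eta_0$ and $\eps\le\Lambda\eta$, every trajectory eventually stays within distance $C\eta$ of one stationary point $\bar x$. If $\bar x$ is a local minimizer and $c\eta\lambda_{\min}(\nabla^2f(\bar x))>2\eps$, then
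\[
\limsup_{t\to\infty}\Wa\ge2-C_f\tau,\qquad
\limsup_{t\to\infty}\min\{\Wa,\Ws\}\ge2-C_f\tau/c^2 .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:general} gives the proof and an explicit $C_f$. A restriction on $\eta$ is unavoidable in item~2, since the Hessian at the points of a two-cycle can be changed freely without changing the orbit. We claim no lower bound for trajectories that stay near a saddle point or a local maximum.

\section{Travelling pulses away from EoS}

In high dimension the coordinates can take turns. Each one receives gradient for three steps and then rests while its second moment decays. This produces exact orbits that are never near the edge.

\begin{theorem}[Orbits with prescribed active curvature]\label{thm:pulse}
Let $2/3\le\beta_1\le\beta_2<1$, let $\eta,\eps>0$, and let $n\ge2+6\log\beta_1/\log\beta_2$ be even. For every $w\ge7/4$ there are a positive definite quadratic on $\R^{n+1}$ and an orbit of \eqref{eq:adam} of period $n$ on which
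\[
\Wa=w\quad\text{and}\quad\Ws<7/4\qquad\text{for all }t.
\]
At the default parameters one may also take $n=318$, and the Hessian then satisfies $c\eta\lambda_{\min}>2\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:pulse}. Taking $w=7/4$ shows that, for these parameters, no cutoff above $7/4$ holds for all quadratics. The dimension needed is of order $1/\tau$, the scale at which Theorem~\ref{thm:diag} stops being informative (see also Remark~\ref{rem:sharp}).

Taking $w$ large gives persistent trajectories with $\liminf_t\Wa$ arbitrarily large. At the default parameters, \citet{fy} prove that this limit inferior is at most $2$ on diagonal quadratics. Their statement therefore does not extend to other Hessians, which is why our supercritical results concern $\Ws$.

\section{Conclusion}

Adam with momentum returns to within $O(1-\beta_2)$ of the edge on every convex quadratic, and near nondegenerate minimizers of general objectives when the learning rate is small. For general Hessians, the curvature that is controlled from both sides is the one along the step.

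We have not improved the rank-one cutoff of \citet{fy}, nor enlarged the parameter range of their diagonal supercritical result for $\Wa$. We do not know whether $\mathcal K$ can be removed from Theorem~\ref{thm:quad}. Our counterexamples use non-diagonal Hessians and nonzero initial moments, so a dimension-free cutoff near $2$ is not excluded for diagonal Hessians or for typical initializations.

\section*{AI disclosure}
This paper, including its proofs and arithmetic, was produced by an AI system. It reports no simulations.

\appendix

\section{Related work}

\paragraph{Edge of stability.}
\citet{litman} telescopes the loss of gradient descent to force an average of the step curvature to the threshold. The proof of Theorem~\ref{thm:general}(1) is a version of that argument, and of Theorem~3.5 of \citet{fy}, with a momentum term. \citet{regis} describes the two-cycles of momentum methods variationally. Up to normalization, $\Ws$ is directional smoothness \citep{mishkin} in the preconditioner's norm. \citet{lee} study it for many optimizers, including Adam.

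\paragraph{Adam at the edge of stability.}
The closest work is \citet{fy}, whose question, normalization and hypotheses we adopt. \citet{bock} exhibit cycles of Adam, and \citet{rod} give a continuous-time model of its oscillations. \citet{loh} prove trapping and period-two results for RMSProp on positive definite quadratics in any dimension. We know of no earlier cutoff near $2$ for $\Wa$ with momentum outside the two families treated by \citet{fy}.

\paragraph{Techniques.}
Balancing decay against average variation is classical for switched and slowly varying systems \citep{hm,gao}. There the frozen systems are stable, while ours need not be. Lemma~\ref{lem:coercive} is an S-procedure argument, in the spirit of \citet{lrp}. Our form $G_t$ is the leapfrog energy, which \citet{orvieto} uses for heavy ball. Telescoping log-determinants and logarithms of second moments are standard devices \citep{hazan,defossez}. Lemma~\ref{lem:apriori}(i) follows estimates of \citet{fy}. A functional adding the loss and the root second moment, as in Lemma~\ref{lem:diagfloor}, appears for RMSProp in \citet{loh}.

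\section{Additional preliminaries}

In the appendices $\beta:=\beta_1$, $\nu:=1-\beta_2$ and $p_t:=m_t/(1-\beta)$, so that
\begin{equation}\label{eq:p}
p_{t+1}=\beta p_t+g_t,\qquad s_t=-(1+\beta)A_tp_{t+1}.
\end{equation}
Put $\Gamma_t:=g_t\trans A_tg_t$ and $N_t:=p_{t+1}\trans A_tp_{t+1}$. Write $D_{i,t}$ for the diagonal entries of $D_t$, and $\Av(a_t):=\limsup_n\frac1n\sum_{t\le n}a_t$.

\paragraph{The second moment.}
Expanding the squares and using $v_{t+1}\ge\beta_2v_t$ gives
\begin{equation}\label{eq:speed}
\nu g_{i,t}^2\le D_{i,t}^2-\beta_2D_{i,t-1}^2,\qquad\text{hence}\qquad\sigma A_t\preceq A_{t-1}.
\end{equation}
Consequently $\phi_{i,t}:=v_{i,t}/D_{i,t-1}$ satisfies
\begin{equation}\label{eq:phi}
\phi_{i,t+1}\le\sigma\phi_{i,t}+\nu g_{i,t}^2/D_{i,t},\qquad D_{i,t}-2\eps\le\phi_{i,t+1}\le D_{i,t}.
\end{equation}

\paragraph{The loss.}
Let $L_t:=\frac2{1+\beta}f(x_t)+\beta^2p_t\trans A_tp_t$. Taylor's formula reads $f(x_{t+1})-f(x_t)=g_t\trans s_t+\frac12s_t\trans\overline H_ts_t$, and \eqref{eq:p} gives $2g_t\trans A_tp_{t+1}=\Gamma_t+N_t-\beta^2p_t\trans A_tp_t$. With \eqref{eq:speed},
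\begin{equation}\label{eq:L}
L_{t+1}\le L_t-\Gamma_t-\Bigl(1-\frac{\beta^2}{\sigma}\Bigr)N_t+\frac{s_t\trans\overline H_ts_t}{1+\beta}.
\end{equation}

\begin{lemma}[A priori bounds]\label{lem:apriori}
Assume \textup{(a)}, and put $J:=(1+\beta)/(1-\beta^2/\beta_2)$. There is $C$, depending only on $(\Lambda,d,\beta_1,\beta_2)$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|D_t|=O(t)$, and for all large $t$,
\[
\nu p_{i,t+1}^2\le\frac{JD_{i,t}^2}{1+\beta},\quad |s_t|\le C\eta,\quad |D_t|\le|g_t|+C\eta+\eps,\quad |p_t|+|p_{t+1}|\le C(|g_t|+\eta).
\]
\item $L_{t+1}\le L_t-c\eta(|g_t|-C\eta-\eps)$ for all large $t$. Hence $\liminf_t|g_t|\le C\eta+\eps$.
\item If $N_t\to0$, then $g_t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Unroll $p$ and $v$ and apply Cauchy--Schwarz:
\[
|p_{i,t+1}|\le\beta^{t+1}|p_{i,0}|+\bigl(\nu(1-\beta^2/\beta_2)\bigr)^{-1/2}\sqrt{v_{i,t+1}}.
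\]
For $t$ beyond some $T$, the first term is absorbed by the $\eps$ in $D_{i,t}$. This gives the first two inequalities. By (a), $|g_t|=O(t)$, and $|g_{t-j}|\le|g_t|+j\Lambda C\eta$ when $t-j\ge T$. Now unroll $v$ and $p$ from time $T$, using Minkowski's inequality with the weights $\nu\beta_2^j$ for $v$. The contributions of $v_T$ and $p_T$ tend to zero, and the other claims follow after enlarging $C$.

(ii) By (i),
\begin{equation}\label{eq:Gamma}
\Gamma_t\ge\frac{c\eta|g_t|^2}{|g_t|+C\eta+\eps}\ge c\eta(|g_t|-C\eta-\eps).
\end{equation}
Insert this and $s_t\trans\overline H_ts_t\le\Lambda C^2\eta^2$ into \eqref{eq:L}, and enlarge $C$. The last claim holds because $L_t$ is bounded below.

(iii) By \eqref{eq:p} and \eqref{eq:speed}, $\sqrt{\Gamma_t}\le\sqrt{N_t}+\beta\sqrt{N_{t-1}/\sigma}\to0$. Apply the first inequality of \eqref{eq:Gamma}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:diag} and~\ref{thm:quad}}\label{app:quad}

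\paragraph{Setting.}
We allow a non-quadratic remainder, for use in Appendix~\ref{app:general}. Let $f$ satisfy (a). Fix $H\succeq0$ of rank $r\ge1$ whose range $\mathcal V$ contains every $p_t$, and put $\varrho_t:=g_{t+1}-g_t-Hs_t$. In Theorems~\ref{thm:diag} and~\ref{thm:quad}, $H$ is the Hessian and $\varrho_t=0$.

Equip $\mathcal V$ with the inner product $\langle y,z\rangle:=y\trans H^+z$, where $H^+$ is the pseudoinverse, and with the associated norm $\norm\cdot$. The operator $T_t:=HA_t$ on $\mathcal V$ satisfies
\[
\langle y,T_tz\rangle=y\trans A_tz,\qquad\norm{T_ty}^2=y\trans A_tHA_ty .
\]
So it is self-adjoint, with least eigenvalue $\mu_t>0$. Let $\Wa^H$ and $\Ws^H$ be the ratios \eqref{eq:curv} with $H$ in place of $H_t$ and $\overline H_t$. They are the values of $\norm{T_ty}^2/\langle y,T_ty\rangle$ at $y=g_t$ and at $y=p_{t+1}$, so both are at least $\mu_t$. By \eqref{eq:p},
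\begin{equation}\label{eq:rec}
(1+\beta)(I-T_t)p_{t+1}=p_{t+2}+\beta p_t-\varrho_t .
\end{equation}
Define
\begin{equation}
G_t:=\norm{p_{t+1}-p_t}^2+2p_t\trans A_tp_{t+1},\qquad
Z_t:=\norm{p_{t+1}}^2-\beta\norm{p_t}^2,\qquad
E_t:=\sigma G_t+cZ_t .
\end{equation}

\subsection{Proof of the supercritical regime}

On a quadratic, $\norm{(I-T_t)p_{t+1}}^2=\norm{p_{t+1}}^2+(\Ws-2)N_t$. By \eqref{eq:rec}, the left side also equals
\[
\frac{\norm{p_{t+2}}^2+\beta\norm{p_t}^2}{1+\beta}-\frac{\beta}{(1+\beta)^2}\norm{p_{t+2}-p_t}^2 .
\]
Hence
\begin{equation}
(\Ws-2)N_t=\frac{Z_{t+1}-Z_t}{1+\beta}-\frac{\beta}{(1+\beta)^2}\norm{p_{t+2}-p_t}^2 .
\end{equation}
Suppose that $\Ws\ge2+\delta$ for $t\ge T$, with $\delta>0$. Then $(1+\beta)\delta\sum_{t=T}^{n-1}N_t\le\norm{p_{n+1}}^2-Z_T$. By Lemma~\ref{lem:apriori}(i) and (ii), the right side is bounded along a subsequence. So $\sum_tN_t<\infty$, and $g_t\to0$ by Lemma~\ref{lem:apriori}(iii). This proves Theorem~\ref{thm:quad}(1).\qed

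\subsection{Proof of the subcritical regime}

\subsubsection{Main argument}

Proposition~\ref{prop:abstract} derives convergence from three hypotheses and one inequality between constants. Lemmas~\ref{lem:coercive}--\ref{lem:diagfloor} supply the first two hypotheses, and Proposition~\ref{prop:constants} checks the inequality. The third hypothesis is trivial on quadratics. Put
\[
\Upsilon_t:=\frac2{1+\beta}\langle p_{t+2}-\beta p_t,\varrho_t\rangle,\qquad\rho_0:=\frac{1+\beta^2}2 .
\]

\begin{proposition}[Dissipation against variation]\label{prop:abstract}
Let $0<B\le2$ and $\overline R>0$ satisfy
\begin{equation}\label{eq:criterion}
r\,\Theta\,(1+\overline R)<B\sqrt{\rho_0}.
\end{equation}
There is $\omega>0$, depending only on $(r,\beta_1,\beta_2,B,\overline R)$, with the following property. Suppose that $R_t\ge c$, that $\Av(R_t)\le\overline R$, and that for all large $t$:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
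\item \emph{Positive energy.} $E_t\ge\sigma BN_t$.
\item \emph{Dissipation.} $cZ_t\le R_tG_t$.
\item \emph{Small remainder.} $\Upsilon_t\le\omega(E_t+E_{t+1})$.
\end{enumerate}
Then $g_t\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the energy identity.} Put $u:=(I-T_t)p_{t+1}$ and $G':=\norm{p_{t+2}-p_{t+1}}^2+2p_{t+1}\trans A_tp_{t+2}$. Then
\[
G_t=\norm{p_t}^2+\norm{p_{t+1}}^2-2\langle p_t,u\rangle,\qquad
G'=\norm{p_{t+1}}^2+\norm{p_{t+2}}^2-2\langle p_{t+2},u\rangle .
\]
Substituting $u$ from \eqref{eq:rec} gives
\[
G'-\beta G_t=(1-\beta)\norm{p_{t+1}}^2-c\norm{p_{t+2}}^2-\beta c\norm{p_t}^2+\Upsilon_t=c(Z_t-Z_{t+1})+\Upsilon_t .
\]
Also $\sigma G_{t+1}\le G'-2p_{t+1}\trans(A_t-\sigma A_{t+1})p_{t+2}$, because $\sigma\le1$. Therefore
\begin{equation}\label{eq:energy}
E_{t+1}\le E_t-(\sigma-\beta)G_t+\Upsilon_t-2p_{t+1}\trans(A_t-\sigma A_{t+1})p_{t+2}.
\end{equation}

\emph{Step 2: the variation of the preconditioner.} Let $\widehat A_t$ be the $r\times r$ matrix of the form $A_t$ in a fixed basis of $\mathcal V$. Put
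\[
\theta_t:=\log\det\widehat A_t-\log\det(\sigma\widehat A_{t+1}).
\]
Since $D_t\succeq\eps I$ and $|D_t|=O(t)$, we have $\log\det\widehat A_t=o(t)$. Hence
\begin{equation}\label{eq:budget}
\Av(\theta_t)=r\log(1/\sigma).
\end{equation}
By \eqref{eq:speed}, the eigenvalues of $\widehat A_t$ relative to $\sigma\widehat A_{t+1}$ are at least $1$. Their product is $e^{\theta_t}$, so each such eigenvalue $\gamma$ obeys $0\le(\gamma-1)/\sqrt\gamma\le2\sinh(\theta_t/2)$. Diagonalize the two forms simultaneously and apply Cauchy--Schwarz:
\begin{equation}\label{eq:jump}
\bigl|p_{t+1}\trans(A_t-\sigma A_{t+1})p_{t+2}\bigr|\le2\sinh(\theta_t/2)\sqrt{\sigma N_tN_{t+1}} .
\end{equation}

\emph{Step 3: a multiplicative bound.} By (H2), $E_t\le(\sigma+R_t)G_t$. Thus
\[
E_t-(\sigma-\beta)G_t\le\rho_tE_t,\qquad
\rho_t:=\frac{\beta+R_t}{\sigma+R_t}\ge\frac{\beta+c}{1+c}=\rho_0\ge\frac12 .
\]
Combining \eqref{eq:energy}, \eqref{eq:jump}, (H1) and (H3),
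\[
(1-\omega)E_{t+1}\le(1+2\omega)\rho_tE_t+\frac{4\sinh(\theta_t/2)}{\sqrt\sigma B}\sqrt{E_tE_{t+1}} .
\]
Take $\omega<1$, and set
\[
\varkappa:=\frac{1+2\omega}{1-\omega},\qquad\alpha:=\frac2{B\sqrt{\sigma\rho_0}}\ge1,\qquad X:=\frac{E_{t+1}}{\varkappa^2},\qquad Y:=\rho_tE_t .
\]
Dividing by $(1-\omega)\varkappa^2$ gives $X\le Y+2\alpha\sinh(\theta_t/2)\sqrt{XY}$. By convexity, $\alpha\sinh(\theta_t/2)\le\sinh(\alpha\theta_t/2)$. Hence
\[
\bigl(\sqrt X-e^{\alpha\theta_t/2}\sqrt Y\bigr)\bigl(\sqrt X+e^{-\alpha\theta_t/2}\sqrt Y\bigr)\le0,
\]
and $X\le e^{\alpha\theta_t}Y$, however large $\theta_t$ is. Since $\rho_t\le1-(\sigma-\beta)/(1+R_t)$, we conclude that
\[
E_{t+1}\le\exp\Bigl(2\log\varkappa+\alpha\theta_t-\frac{\sigma-\beta}{1+R_t}\Bigr)E_t .
\]

\emph{Step 4: averaging.} By \eqref{eq:budget} and Jensen's inequality, the upper average of the exponent is at most
\[
2\log\varkappa+(\sigma-\beta)\Bigl(\frac{r\Theta}{B\sqrt{\rho_0}}-\frac1{1+\overline R}\Bigr).
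\]
By \eqref{eq:criterion} this is negative for small $\omega$. Then $E_t\to0$, so $N_t\to0$ by (H1), and Lemma~\ref{lem:apriori}(iii) applies.
\end{proof}

\subsubsection{Lemmas for Proposition~\ref{prop:abstract}}

\begin{lemma}[One subcritical direction controls the energy]\label{lem:coercive}
Let $0<\delta\le1$, $q:=2-\delta$ and $B:=\delta+c^2/2$. Suppose that $\Wa^H\le q$ or $\Ws^H\le q$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\varsigma G_t+cZ_t\ge\varsigma BN_t$ for every $\varsigma\in[\beta,1]$.
\item $kZ_t\le G_t$ for every $k\ge0$ with $(1-\beta)k+\beta k^2\le\ell$, where $\ell=\min\{1,\delta\mu_t\}$. If $\Wa^H\le q$, one may also take $\ell=\frac12\min\{q\delta,\ \beta q^2\mu_t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis of $T_t$, with eigenvalues $w_j\ge\mu_t$. Let $u_j$ and $u'_j$ be the coordinates of $p_t$ and $p_{t+1}$. Put $\vartheta:=\beta$ if $\Wa^H\le q$ and $\vartheta:=0$ otherwise, and let $y_j:=u_j'-\vartheta u_j$. The hypothesis says that
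\begin{equation}\label{eq:constraint}
\sum_jw_j(q-w_j)y_j^2\ge0 .
\end{equation}
Drop the index $j$. One mode contributes $u^2+u'^2-2(1-w)uu'$ to $G_t$, contributes $u'^2-\beta u^2$ to $Z_t$, and contributes $wu'^2$ to $N_t$.

Consider a form $Q=a_0u^2+a_1u'^2-2(1-w)uu'$. Substitute $u'=y+\vartheta u$ and minimize over $u$. This gives
\begin{equation}\label{eq:schur}
Q\ge\frac{a_0a_1-(1-w)^2}{\Delta(w)}\,y^2,\qquad\text{provided that }\ \Delta(w):=a_0+\vartheta^2a_1-2\vartheta(1-w)>0 .
\end{equation}
In each part we bound $Q$ below by $w(q-w)y^2$ times a positive constant independent of the mode. Summing and using \eqref{eq:constraint} then proves the claim.

(i) Put $k:=c/\varsigma\in[c,c/\beta]$. The form $G_t+kZ_t-BN_t$ has $a_0=1-\beta k\in(0,1)$ and $a_1=1+k-Bw$. The concave function $(1-\beta k)(1+k)$ equals $1+c^2$ at both $k=c$ and $k=c/\beta$. Therefore, for $w\ge0$,
\[
a_0a_1-(1-w)^2\ge c^2+w(2-B-w)\ge(q-w)(w+c^2/2).
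\]
At $w=0$ the form is positive definite, so $\Delta(0)>0$. The slope of $\Delta$ is $\vartheta(2-\vartheta B)\ge0$. Hence $F(w):=(1+c^2/(2w))/\Delta(w)$ is positive and decreasing, and \eqref{eq:schur} gives
\[
Q\ge F(w)\,w(q-w)y^2\ge F(q)\,w(q-w)y^2 .
\]

(ii) Both choices of $\ell$ are at most $1$, so $k\le1$. Both also satisfy
\begin{equation}\label{eq:ell}
\ell\le\delta w+\tfrac\vartheta2w(q-w)^2\qquad(w\ge\mu_t).
\end{equation}
This is clear for the first choice. For the second, the right side is at least $\ell\,[2qw+(q-w)^2]/q^2\ge\ell$.

The form $G_t-kZ_t$ has $a_0=1+\beta k$ and $a_1=1-k$. So
\[
\Delta(w)=(1-\vartheta)^2+(\beta-\vartheta^2)k+2\vartheta w>0,\qquad\Delta(q)\le1+2\vartheta+\beta\le4 .
\]
By \eqref{eq:ell},
\[
a_0a_1-(1-w)^2\ge w(2-w)-\ell\ge w(q-w)-\frac{2\vartheta}{\Delta(q)}w(q-w)^2=w(q-w)\frac{\Delta(w)}{\Delta(q)} .
\]
Thus $Q\ge w(q-w)y^2/\Delta(q)$.
\end{proof}

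Part (ii) involves $\mu_t$. The next two lemmas bound it by constants that do not degenerate as $\beta_2\to1$.

\begin{lemma}[Average curvature floor]\label{lem:avfloor}
If $\overline H_t\preceq bH$ for all large $t$, where $b\ge1$, then $c^2\Av(1/\mu_t)\le2b\zeta^2\mathcal K$.
\end{lemma}

\begin{proof}
By \eqref{eq:speed} and the inequality $z\ge1+\log z$,
\[
\frac{\nu g_{i,t}^2}{D_{i,t}^2}\le1-\beta_2\frac{D_{i,t-1}^2}{D_{i,t}^2}\le\nu+2\beta_2\log\frac{D_{i,t}}{D_{i,t-1}} .
\]
The logarithms telescope and $|D_t|=O(t)$, so $\Av(g_{i,t}^2/D_{i,t}^2)\le1$. Next,
\[
\frac{|p_{i,t+1}|}{D_{i,t}}\le\frac\beta\sigma\,\frac{|p_{i,t}|}{D_{i,t-1}}+\frac{|g_{i,t}|}{D_{i,t}} .
\]
These sequences are bounded. The triangle inequality for the shift-invariant seminorm $\Av(a_t^2)^{1/2}$ therefore gives $\Av(s_{i,t}^2)\le\eta^2\zeta^2$. Hence $\Av(s_t\trans Hs_t)\le\eta^2\zeta^2|H|_1$. Since $L_t$ is bounded below, summing \eqref{eq:L} gives $\Av(\Gamma_t)\le b\eta^2\zeta^2|H|_1$.

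Sum \eqref{eq:phi} over $i$ and $t$, and use $\nu\le2(1-\sigma)$:
\[
\Av(\Tr D_t)\le\frac{2\Av(\Gamma_t)}{c\eta}+2d\eps\le\frac{2b\eta\zeta^2|H|_1}{c}+2d\eps .
\]
Finally, every $z\in\mathcal V$ satisfies $\norm z^2\le\chi(H)|z|_1^2\le\chi(H)(\Tr D_t)\,z\trans D_t^{-1}z$. So $1/\mu_t\le\chi(H)\Tr D_t/(c\eta)$, and the claim follows.
\end{proof}

\begin{lemma}[Diagonal curvature floor]\label{lem:diagfloor}
Under the hypotheses of Theorem~\ref{thm:diag}, for all large $t$,
\[
1/\mu_t\le1+2J+\frac{J^2}{1+\beta}\le\frac{4\zeta^2}{c^2}.
\]
\end{lemma}

\begin{proof}
The coordinates evolve independently. Fix one and drop its index. Divide $x$ by $c\eta$, and divide $g$, $m$, $\sqrt v$ and $\eps$ by $c\eta\lambda$. We may then assume that $\lambda=c\eta=1$ and $\eps<1/2$. The corresponding eigenvalue of $T_t$ is $1/D_t$, so we must bound $D_t$. In these units \eqref{eq:L} reads
\begin{equation}\label{eq:L1}
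L_{t+1}\le L_t-\frac{g_t^2}{D_t}+\Bigl[\frac{1+\beta}{D_t}-\Bigl(1-\frac{\beta^2}\sigma\Bigr)\Bigr]\frac{p_{t+1}^2}{D_t}.
\end{equation}
Put $M_t:=\phi_t+\nu L_t\ge0$, and let $t$ be large.

If $D_t\ge J$, the bracket is nonpositive, and \eqref{eq:phi} gives $M_{t+1}\le M_t-(1-\sigma)\phi_t$. In this case $\phi_{t+1}\ge J-1>0$, so the case cannot last forever.

If $D_t<J$, put $z:=\beta_2D_{t-1}^2/D_t^2\in[0,1]$. By \eqref{eq:speed}, Lemma~\ref{lem:apriori}(i) and $\beta^2<\beta_2$,
\[
\nu L_t=\frac{\nu g_t^2}{1+\beta}+\frac{\beta^2\nu p_t^2}{D_t}\le\frac{(1-z)D_t^2+zJD_t}{1+\beta}\le\frac{J^2}{1+\beta}.
\]
Moreover $\nu L_{t+1}\le\nu L_t+J$ by \eqref{eq:L1} and Lemma~\ref{lem:apriori}(i), and $\phi_{t+1}<J$. So $M_{t+1}\le2J+J^2/(1+\beta)$.

By the two cases, this bound on $M_{t+1}$ holds for all large $t$. Now use $D_t\le\phi_{t+1}+1\le M_{t+1}+1$. The last inequality of the lemma follows from $c(1+J)\le1+\zeta\le2\zeta$.
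\end{proof}

\subsubsection{The constants and the explicit cutoffs}

\begin{proposition}[Choice of the gap]\label{prop:constants}
Let $\kappa\ge c^2\Av(1/\mu_t)$. Suppose that $\delta\le1$ and that one of the following holds:
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\delta=16(1+\kappa)r\Theta$, and $\Wa^H\le2-\delta$ for all large $t$;
\item $\delta=16(1+\kappa)r\Theta/c^2$, and $\min\{\Wa^H,\Ws^H\}\le2-\delta$ for all large $t$.
\end{enumerate}
Then \textup{(H1)}, \textup{(H2)} and \eqref{eq:criterion} hold with $B=\delta+c^2/2$ and with $\overline R$ depending only on $(\beta,\delta,\kappa)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:coercive}(i) with $\varsigma=\sigma$ is (H1). Let $k\in(0,1]$ solve $(1-\beta)k+\beta k^2=\ell$. Lemma~\ref{lem:coercive}(ii) gives (H2) with $R_t:=c/k\ge c$. Since $k\le\ell/(1-\beta)$,
\[
R_t=\frac{c(1-\beta+\beta k)}{\ell}\le\frac{(1+\beta)c^2}\ell+\frac12 .
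\]
With the first choice of $\ell$ we may therefore take $1+\overline R=\frac52+(1+\beta)\kappa/\delta$. In case (B) this is at most $5(1+\kappa)B/(c^2\delta)$, since $B\ge c^2/2$. In case (A) with $\beta\le1/3$ it is at most $11(1+\kappa)B/\delta$, since $B\ge\max\{\delta,1/8\}$.

In case (A) with $\beta>1/3$ we use the second choice, for which $1/\ell\le2/\delta+2/(\beta\mu_t)$. We may then take $1+\overline R=\frac32+4c^2/\delta+8\kappa\le8(1+\kappa)B/\delta$.

In every case, $r\Theta(1+\overline R)\le\frac{11}{16}B<B/\sqrt2\le B\sqrt{\rho_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}\textup{(2)}]
Here $\Upsilon_t=0$. If (A) or (B) holds with $\delta\le1$, Propositions~\ref{prop:constants} and~\ref{prop:abstract} give $g_t\to0$. This is impossible on a persistent trajectory. It is also impossible if $c\eta\lambda_+>2\eps$: then $v_t\to0$ and $\mu_t\to c\eta\lambda_+/\eps>2$, so both curvatures eventually exceed $2$.

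The relevant limit superior is thus at least $2-\delta$ when $\delta\le1$. As it is nonnegative, it is at least $2-2\delta$ in all cases. That is,
\begin{equation}\label{eq:master}
\limsup_t\Wa\ge2-32(1+\kappa)r\Theta,
\end{equation}
and the same holds for $\min\{\Wa,\Ws\}$ with $\Theta/c^2$ in place of $\Theta$. By Lemma~\ref{lem:avfloor} with $b=1$, we may take $1+\kappa=3\zeta^2\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
By Lemma~\ref{lem:diagfloor}, \eqref{eq:master} holds with $r=d$ and $1+\kappa=5\zeta^2$. This is the general bound.

At the default parameters, $c=1/19$, $\Theta<0.01006$, $\sqrt{\rho_0}>0.9513$ and $J=703/70$. Lemma~\ref{lem:diagfloor} gives $\mu_t\ge1/75$ for large $t$. Suppose that $\Wa\le q=2-\delta$ for all large $t$. The second choice in Lemma~\ref{lem:coercive}(ii) has $\ell\ge\min\{q\delta/2,\ 0.006\,q^2\}$. So (H1) and (H2) hold with $B=\delta+1/722$ and $R_t=c/k$, for the following values.
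\begin{center}
\begin{tabular}{cccccccc}
\toprule
$d\le$ & $\delta$ & $\ell\ge$ & $k$ & $0.1k+0.9k^2\le$ & $\overline R$ & $d\Theta(1+\overline R)\le$ & $B\sqrt{\rho_0}\ge$\\
\midrule
2 & 0.03 & 0.02328 & 0.114 & 0.0231 & 0.462 & 0.0295 & 0.0298\\
6 & 0.1 & 0.02166 & 0.109 & 0.0216 & 0.483 & 0.0896 & 0.0964\\
28 & 0.5 & 0.01350 & 0.078 & 0.0133 & 0.675 & 0.4719 & 0.4769\\
\bottomrule
\end{tabular}
\end{center}
Each row satisfies \eqref{eq:criterion}. Hence $g_t\to0$, which gives the same contradiction as above.
\end{proof}

\section{Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of the supercritical regime of Theorem~\ref{thm:general}}

Put $k:=\beta/\sqrt\sigma$. By \eqref{eq:speed}, $\beta|p_t\trans A_tp_{t+1}|\le\frac k2(N_{t-1}+N_t)$. Taylor's formula and \eqref{eq:p} give
\begin{align*}
\frac{f(x_{t+1})-f(x_t)}{1+\beta}
&=\Bigl(\frac{1+\beta}2\Ws-1\Bigr)N_t+\beta p_t\trans A_tp_{t+1}\\
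&\ge\frac{1+\beta}2\,(\Ws-W_*)N_t+\frac k2(N_t-N_{t-1}),
\end{align*}
where $W_*:=2(1+k)/(1+\beta)$ is the bound in the theorem. By Lemma~\ref{lem:apriori}(ii) and (b), $f(x_t)$ is bounded along a subsequence. If $\Ws\ge W_*+\delta$ for some $\delta>0$ and all large $t$, summation therefore gives $\sum_tN_t<\infty$. Then $g_t\to0$ by Lemma~\ref{lem:apriori}(iii).\qed

\subsection{Proof of the subcritical regime of Theorem~\ref{thm:general}}

Below, the constants $C$ and $C_1$ and the required smallness of $\eta$ depend only on $(f,\beta_1,\beta_2)$. The value of $C$ may change from line to line.

\emph{Step 1: localization.} By (b) and (c), the stationary set is finite, and any point with sufficiently small gradient lies within $C|\nabla f(x)|$ of it. Since $\eps\le\Lambda\eta$, Lemma~\ref{lem:apriori}(ii) gives
\[
L_{t+1}\le L_t-c\eta(|g_t|-C_1\eta)
\]
for all large $t$. Call a large time $t$ a \emph{visit} if $|g_t|\le2C_1\eta$. There are infinitely many visits, because $L_t$ is bounded below.

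For small $\eta$, at each visit $x_t$ is within $C\eta$ of a unique stationary point $\bar x$. By Lemma~\ref{lem:apriori}(i) and \eqref{eq:speed}, at a visit we also have $p_t\trans A_tp_t\le C\eta|p_t|\le C\eta^2$. Thus $|L_t-\frac2{1+\beta}f(\bar x)|\le C\eta^2$. If $t$ and $t+j$ are consecutive visits, to $\bar x$ and $\bar x'$, it follows that
\[
\tfrac2{1+\beta}\bigl(f(\bar x')-f(\bar x)\bigr)\le C\eta^2-(j-1)cC_1\eta^2 .
\]
If $\bar x'\ne\bar x$, the bound on the steps forces $j\ge1/(C\eta)$. For small $\eta$ we then get $f(\bar x')<f(\bar x)$. So the visited point changes only finitely often. Afterwards the display gives $j\le C$. Hence, for one stationary point $\bar x$ and all large $t$,
\begin{equation}\label{eq:local}
|x_t-\bar x|\le C\eta,\qquad|D_t|\le C\eta .
\end{equation}

\emph{Step 2: comparison with the quadratic model.} Let $\bar x$ be a local minimizer as in the theorem. Use the setting of Appendix~\ref{app:quad} with $H:=\nabla^2f(\bar x)\succ0$ and $r=d$. On the ball in \eqref{eq:local},
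\[
(1-\xi)H\preceq\nabla^2f\preceq(1+\xi)H,\qquad\text{where }\xi=\xi(\eta)\to0\text{ as }\eta\to0 .
\]
Assume $\xi\le1/2$. The hypothesis on $\eps$ gives $d\eps/\eta\le\Tr H$, so $\mathcal K\le2\chi(H)|H|_1$. By Lemma~\ref{lem:avfloor} with $b=2$, we may take $1+\kappa=9\zeta^2\chi(H)|H|_1$.

Let $\delta$ be as in case (A) or (B) of Proposition~\ref{prop:constants}. It does not depend on $\eta$ or $\eps$. We claim that the corresponding limit superior is at least $2-2\delta$. This proves the theorem with
\[
C_f:=288\,d\,\max\chi(H)|H|_1,
\]
the maximum being over the Hessians at local minimizers.

Both curvatures are eventually positive, so we may assume $\delta\le1$. Suppose that the claim fails. Passing to the curvatures computed with $H$ multiplies them by at most $1/(1-\xi)$, and $(2-2\delta)/(1-\xi)\le2-\delta$ once $\xi\le\delta/2$. So Proposition~\ref{prop:constants} supplies (H1), (H2) and \eqref{eq:criterion}, with $B$ and $\overline R$ independent of $\eta$, $\eps$ and the trajectory.

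\emph{Step 3: the remainder.} By \eqref{eq:local}, $\mu_t\ge c\eta\lambda_{\min}(H)/|D_t|\ge1/C$. With (H1) this gives $\norm{p_{t+1}}^2\le N_t/\mu_t\le CE_t$, and likewise $\norm{p_{t+2}}^2\le CE_{t+1}$. Lemma~\ref{lem:coercive}(i) with $\varsigma=\beta$ gives $(\sigma-\beta)G_t\le E_t$. Hence
\[
c\beta\norm{p_t}^2=\sigma G_t+c\norm{p_{t+1}}^2-E_t\le CE_t .
\]
Next, $\varrho_t=\int_0^1(\nabla^2f(x_t+us_t)-H)s_t\,du$, so $\norm{\varrho_t}\le\xi\norm{Hs_t}$. Since $Hs_t=g_{t+1}-g_t-\varrho_t$ and $\xi\le1/2$,
\[
\norm{\varrho_t}\le2\xi\norm{g_{t+1}-g_t}=2\xi\norm{p_{t+2}-(1+\beta)p_{t+1}+\beta p_t}.
\]
Therefore $\Upsilon_t\le C\xi(E_t+E_{t+1})$, which is (H3) for small $\eta$.

Proposition~\ref{prop:abstract} now gives $g_t\to0$. Then $\mu_t\to c\eta\lambda_{\min}(H)/\eps>2$, so $\Wa^H$ and $\Ws^H$ eventually exceed $2$. This contradicts the bound $2-\delta$ obtained in Step~2.\qed

\section{Proof of Theorem~\ref{thm:pulse}}\label{app:pulse}

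The notation of this appendix is local. Put $k:=1+\beta^2$, and index the standard basis $\ee_i$ of $\R^n$ modulo $n$. Note that $n\ge8$.

\emph{Step 1: a pulse on a ring.} For $\lambda>0$, the quadratic $f_0(x):=\frac\lambda2\sum_i(x_i-\beta x_{i+1})^2$ has least Hessian eigenvalue $\lambda(1-\beta)^2$. With $X>0$ and $h:=\lambda X$, consider
\[
x_t=X\ee_t,\qquad g_t=h\,(k\ee_t-\beta\ee_{t-1}-\beta\ee_{t+1}),\qquad p_{t+1}=h\,(\ee_t-\beta\ee_{t+1}).
\]
These satisfy $g_t=\nabla f_0(x_t)$ and $p_{t+1}=\beta p_t+g_t$. Let $v_t$ be the $n$-periodic solution of the second-moment recursion. Write the entries of $v_{t+1}$ at the indices $t+1$, $t$, $t-1$ as $h^2u_1^2$, $h^2u_2^2$, $h^2u_3^2$, with $u_j>0$. Then
\begin{equation}\label{eq:u}
u_1^2=\nu\,\frac{\beta^2+\beta_2^{n-1}k^2+\beta_2^{n-2}\beta^2}{1-\beta_2^n},\qquad
u_2^2=\beta_2u_1^2+\nu k^2,\qquad u_3^2=\beta_2u_2^2+\nu\beta^2 .
\end{equation}
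Put $z:=\beta^2$. The assumption on $n$ says that $\beta_2^{n-2}\le z^3$. Using $2z^4+z^5\le2z^2+z^3$ and $\beta_2>z$, we get
\[
\frac{u_1^2}\nu\le\frac{z+z^3+3z^4+z^5}{1-z^3}\le\frac{z(1+z)}{1-z}<\frac{zk^2}{1-z\beta_2}.
\]
The resulting inequality is equivalent to $u_1<\beta u_2$. So we can choose
\[
h:=\frac{(1-\beta)\eps}{\beta u_2-u_1},\qquad b_j:=hu_j+\eps,\qquad\lambda:=\frac{b_2}{(1-\beta)\eta},\qquad X:=\frac h\lambda .
\]
Then $b_1=\beta b_2$, and the Adam step is
\[
-(1-\beta)\eta h\,(\ee_t/b_2-\beta\ee_{t+1}/b_1)=X(\ee_{t+1}-\ee_t).
\]
We have constructed an exact orbit of period $n$.

\emph{Step 2: its curvatures.} Put $y:=\beta b_2/b_3$. By \eqref{eq:speed} and $\beta_2\ge\beta$, we have $0<y\le\beta/\sigma\le\sqrt\beta$. Now
\[
A_tg_t=\frac X{1+\beta}\,(k\ee_t-\ee_{t+1}-y\ee_{t-1}),
\]
and direct substitution in \eqref{eq:curv} gives
\[
\Wa=\frac{k\,(1+k^2+y^2+2\beta+2\beta y)}{(1+\beta)(k^2+\beta+\beta y)},\qquad
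\Ws=2-\frac{2\beta}{(1+\beta)^2}<\frac74 .
\]
Let $S(y)$ be seven times the denominator of $\Wa$ minus four times its numerator. It is concave in $y$, and
\begin{align*}
S(0)&=-1+6\beta+5\beta^2+6\beta^3-5\beta^4+7\beta^5-4\beta^6,\\
S(1)&=(4\beta^2+5\beta-5)+\beta^2(1-\beta)(4+2\beta-3\beta^2+4\beta^3).
\end{align*}
Both are positive for $2/3\le\beta<1$. Hence $\Wa<7/4$.

\emph{Step 3: raising the active curvature.} Add a coordinate $x'$ with loss $\frac{\lambda'}2x'^2$, where $\lambda'>2\eps/(c\eta)$. Put $X':=c\eta/2-\eps/\lambda'>0$. Place this coordinate on the two-cycle
\[
x'_t=(-1)^tX',\qquad p'_{t+1}=\frac{\lambda'x'_t}{1+\beta},\qquad v'_t=(\lambda'X')^2 .
\]
Its entry of $A_t$ is $2/\lambda'$, so its step is indeed $-2x_t'$. It adds $4\lambda'X'^2$ to each numerator in \eqref{eq:curv} and $2\lambda'X'^2$ to each denominator. Take $\lambda'$ so close to $2\eps/(c\eta)$ that both curvatures remain below $7/4$.

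Since $n$ is even, the linear function
\[
\psi(x,x'):=\frac1X\sum_i(-1)^ix_i-\frac{x'}{X'}
\]
is well defined, and it vanishes at every point of the orbit. Adding $\frac M2\psi^2$ to the loss, with $M\ge0$, therefore changes neither the orbit nor $\Ws$. On the other hand,
\[
\psi(A_tg_t)=(-1)^t\Bigl(\frac{k+1+y}{1+\beta}-2\Bigr)=(-1)^t\,\frac{y-\beta(2-\beta)}{1+\beta}.
\]
This is nonzero, because $y\le\sqrt\beta$ and $\beta(2-\beta)^2-1=(1-\beta)(3\beta-1-\beta^2)>0$. So $\Wa$ is independent of $t$, and it is affine in $M$ with positive slope. A suitable $M$ gives $\Wa=w$.

\emph{Step 4: the default parameters.} Apart from $n$ being even and at least $4$, the construction needs only $u_1<\beta u_2$. For $n=318$, \eqref{eq:u} gives
\[
\beta_2^n\approx0.727487,\qquad u_1^2/\nu\approx13.8935,\qquad u_2^2/\nu\approx17.1557,\qquad0.8999<u_1/u_2<0.9 .
\]
Hence $b_2/\eps=1+(1-\beta)/(\beta-u_1/u_2)>1000$, and $c\eta\lambda(1-\beta)^2=b_2/190>2\eps$. Also $c\eta\lambda'>2\eps$, and adding $\frac M2\psi^2$ does not lower any eigenvalue.\qed

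\begin{remark}[The scale of the dimension]\label{rem:sharp}
By \eqref{eq:u}, $u_3^2\le ku_2^2$, so the ring entries of $D_t$ are at most $(1+\beta)b_2$. It follows that $\mu_t\ge c^2$ on these orbits, and \eqref{eq:master} applies with $\kappa=1$. For the least admissible $n$, we have $r\Theta\to6\log(1/\beta)/(1-\beta)<8$ as $\beta_2\to1$. With $w=7/4$ the true gap is $1/4$. At this scale of $r$, the gap in \eqref{eq:master} is therefore optimal up to an absolute constant factor.
\end{remark}

\end{document}
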